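# Differentially Private Distance Queries on Minor-Free Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a differentially private (DP) data structure for distance and kernel density queries on networks. A public directed graph has $N$ vertices and nonnegative arc lengths, and a private dataset $X$ consists of $n$ of its vertices. The task is to release $\sum_{x\in X}d(x,y)$ for all query vertices $y$. On the line, and hence in $\ell_1$, [Liu, Hu, Reneau, Song, and Liu, 2024] achieve purely additive polylogarithmic error. On graphs, the published methods we know lose a multiplicative factor or have additive error polynomial in $\min(n,N)$.

We show that among minor-closed graph classes, subpolynomial additive error is possible exactly for those that exclude some minor:

- If the graph excludes a fixed minor and all distances are at most $R$, a polynomial-time $\epsilon$-DP data structure has expected error $\epsilon^{-1}R\,N^{o(1)}$ per query. There is no multiplicative loss and no dependence on $n$.
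- On such graphs, with no bound on distances, Gaussian, exponential and Epanechnikov kernel sums of any given bandwidth have error $\epsilon^{-1}N^{o(1)}$.
- On general graphs, the optimal error for distance queries is $\Theta(\epsilon^{-1}R\sqrt N)$ when $\epsilon\le1$ and $n\ge N/\epsilon$.

The technical core is a structural theorem: in a directed graph excluding a fixed minor, the matrix $\min\{d(x,y),R\}$ has factorization norm at most $R\,N^{o(1)}$. The proof uses the sparsity of graph Voronoi diagrams from the data side and the query side at once, and joins the two through a truncated inclusion–exclusion formula.

## 1 Introduction

Private locations often lie on a network, such as a road map with one-way streets. The relevant similarity is then the travel distance, which is not a norm and need not be symmetric.

**Problem 1 (DP Distance Query on a Graph).** Let $G$ be a public directed graph with vertex set $V$, $|V|=N$, nonnegative arc lengths, and shortest-path distance $d$. Given a private multiset $X$ of $n$ vertices, output an $\epsilon$-DP data structure that approximates $y\mapsto\sum_{x\in X}d(x,y)$.

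Huang and Roth [HR14] studied distance queries in general metrics. Their method embeds the metric into $\ell_1$ and loses a multiplicative factor $O(\log N)$. For $\ell_1$ itself, Backurs, Lin, Mahabadi, Silwal, and Tarnawski [BLM+24] obtained approximation ratio $1+\alpha$ with polylogarithmic additive error. Liu, Hu, Reneau, Song, and Liu [LHR+24] brought the ratio down to $1$ and left other similarity measures open.

Embedding into $\ell_1$ cannot give ratio $1$ on graphs. The planar graph $K_{2,3}$ already has no isometric embedding, and asymmetric distances do not embed into any norm. We show that ratio $1$ is nevertheless compatible with almost constant error.

**Definition 1.1 (Error).** Let $A$ be the answer to a query and $A'$ its true value. A data structure has error $Z$ if $\mathbb E|A-A'|\le Z$ for every dataset and every query.

A directed graph is *$K_h$-minor-free* if its underlying undirected graph is. Planar graphs, graphs of bounded genus and graphs of bounded treewidth are examples, with arbitrary directions and lengths.

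**Theorem 1.2 (Informal Version of Theorem 3.12).** Fix $h$, and let $G$ be $K_h$-minor-free with all distances at most $R$. There is an $\epsilon$-DP data structure of size $O(N)$ with the following operations.

- **Init**$(X,\epsilon)$ takes $O(n)+\mathrm{poly}(N)$ time.
- **Query**$(y)$ takes $O(1)$ time and returns an unbiased answer with
$$\mathbb E|A-A'|\le\epsilon^{-1}R\cdot\exp\big(O_h(\sqrt{\log N\log\log N})\big).$$

For $\epsilon\le 1$ and large $n$, a single query can already require error $\Omega(R/\epsilon)$. The theorem answers all $N$ queries for almost the same price. Theorem 4.1 shows that this fails on general graphs, even those of maximum degree four.

The key observation concerns the competing routes from $x$ to $y$. Suppose we inspect the routes in random order. The first one that beats a given route then belongs to a list computed from $x$ alone, and also to a list computed from $y$ alone. Both lists are short on average because the graph excludes a minor.

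Appendix D extends the result to kernels and to $p$-th powers of distances.

**Related Work.** Appendix A discusses prior work and the origins of our tools.

**Organization.** Section 2 contains preliminaries and an overview. Section 3 presents and analyzes the data structure. Section 4 proves the lower bound, and Section 5 concludes.

| Reference | Setting | Approx. ratio | Additive error |
|---|---|---|---|
| [LHR+24] | the line | $1$ | $\epsilon^{-1}R\log^{1.5}n$ |
| [HR14] | undirected graphs | $\log N$ | polynomial in $n$ |
| Noisy histogram [DMNS06] | directed graphs | $1$ | $\epsilon^{-1}R\sqrt N$ |
| Generic query release [Fit26] | directed graphs | $1$ | $R\sqrt{n/\epsilon}\,\log N$ |
| **Theorem 1.2** | minor-free directed graphs | $1$ | $\epsilon^{-1}R\,N^{o(1)}$ |

*Table 1: Upper bounds for Problem 1, with constants omitted. Distances are at most $R$.*

## 2 Preliminaries

**Notation.** We fix $h\ge3$ and assume $N\ge3$. Hidden constants may depend on $h$. The symbol $\Lambda$ stands for any quantity bounded by $\exp(O(\sqrt{\log N\log\log N}))$, and may change from line to line. We set
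$$r:=\big\lceil\sqrt{\log N/\log\log N}\,\big\rceil ,$$
so that $N^{O(1/r)}\le\Lambda$ and $(\log N)^{O(r)}\le\Lambda$.

By Mader's theorem [Mad67], there is a constant $\Delta=\Delta(h)\ge1$ such that every nonempty simple $K_h$-minor-free graph has a vertex of degree at most $\Delta$. Connectivity refers to the underlying undirected graph unless stated otherwise. A *root path* of a rooted tree is the path from a vertex to the root.

### 2.1 Differential Privacy

**Definition 2.1 ([DMNS06]).** An algorithm $M$ is $\epsilon$-DP if $\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]$ for every event $E$ and all datasets $X,X'$ that differ in one point.

### 2.2 The Tree of [LHR+24] and the Factorization Norm

The data structure of [LHR+24] is a balanced binary tree over an interval, with a noisy count and a noisy sum at each node. Suppose $x$ lies under the left child of a node and $y$ under the right child. Then $|x-y|=y-x$, so the count and the sum determine the contribution of all such $x$. In other words, the distance matrix splits into rectangles on which it is simple, and each point meets few of them.

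The following standard norm measures this kind of structure.

**Definition 2.2.** For $K\in\mathbb R^{V\times V}$, let $\gamma_2(K)$ be the minimum of $\max_x\|u_x\|_2\cdot\max_y\|v_y\|_2$ over all factorizations $K(x,y)=\langle u_x,v_y\rangle$.

Fact C.1 lists the properties of $\gamma_2$ that we use. We call $\mathbf 1[f(x)\le g(y)]$ and $\mathbf 1[f(x)<g(y)]$ *threshold matrices*. Their norm is $O(\log N)$.

### 2.3 High-Level Overview of Our DP Data Structure

The algorithm adds noise to a near-optimal factorization. The work lies in proving that a good factorization exists.

1. We round lengths to integers and use separators to reduce to routes through a few short directed paths.
2. A route of length at most $\theta$ through such a path divides its budget between the part before the path and the part after it. There are $O(R)$ ways to divide it. We count each feasible $\theta$ once by giving the divisions random priorities.
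3. We must then test whether a division is the first feasible one. If it is not, the first feasible one is a witness that both $x$ and $y$ can anticipate.
4. Inclusion–exclusion over these witnesses would be too long. We therefore test popular witnesses directly and expand only over rare ones. This expansion ends after $r$ steps.

## 3 A Differentially Private Data Structure for Minor-Free Graphs

### 3.1 Key Observations and the Data Structure

For the next three lemmas, let $G$ be strongly connected and $K_h$-minor-free.

A *site system* is a finite set $S$ in which each site $e$ has a location $p_e\in V$ and a weight $c_e\in\mathbb R$. Locations may coincide. The *cost* of $e$ at a vertex $z$ is $c_e+d(p_e,z)$. Sorting by cost, with ties broken by a fixed order on $S$, gives a linear order $\prec_z$. The lemmas also apply to the reversed graph, where the cost is $c_e+d(z,p_e)$.

**Lemma 3.1 (Sparse Neighbors).** There is a graph on $S$ with two properties.

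1. Every nonempty subgraph has a vertex of degree at most $\Delta$.
2. If $e$ is not first at $z$, then some neighbor of $e$ precedes it at $z$.

In particular, the first two sites at any vertex are neighbors.

*Proof.* Let $z'$ lie on a shortest path from $p_e$ to $z$. Moving from $z$ to $z'$ lowers the cost of $e$ by $d(z',z)$, and lowers every other cost by at most that much. Hence
$$e\prec_z e'\ \Longrightarrow\ e\prec_{z'}e'.\tag{1}$$
The *cell* of $e$ is the set of vertices at which $e$ is first. By (1), a nonempty cell is connected and contains $p_e$.

Join two sites if an arc runs between their cells. Join each site $e$ with an empty cell to the site whose cell contains $p_e$. The result is a minor of $G$ with some leaves attached, which gives property 1.

Suppose $e$ is not first at $z$. On a shortest path from $p_e$ to $z$, let $z'$ be the first vertex outside the cell of $e$. The site $e'$ whose cell contains $z'$ is a neighbor of $e$. Since $e'\prec_{z'}e$, (1) gives $e'\prec_z e$. ∎

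**Lemma 3.2 (Short Formula for a Cell).** Let $\star\in S$. As a function of $z$, the indicator that $\star$ is first is a signed sum of at most $|S|$ products. Each product has at most $\Delta$ factors, of the form $\mathbf 1[e\prec_z\star]$ or $\mathbf 1[\star\prec_z e]$.

*Proof.* We use induction on $|S|$. Take a site $e$ whose neighbor set $B$ has size at most $\Delta$. If $e=\star$, the indicator is $\prod_{e'\in B}\mathbf 1[\star\prec_z e']$ by Lemma 3.1. Otherwise,
$$\mathbf 1[\star\text{ first in }S]=\mathbf 1[\star\text{ first in }S\setminus\{e\}]-\mathbf 1[e\text{ first and }\star\text{ second in }S].$$
The last term vanishes if $\star\notin B$. If $\star\in B$, it equals
$$\mathbf 1[e\prec_z\star]\prod_{e'\in B\setminus\{\star\}}\mathbf 1[\star\prec_z e'].$$
Indeed, when this product is $1$, the site $e$ precedes all its neighbors and so is first. The second site lies in $B$, and so is $\star$. The converse is clear. ∎

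Call a pair of sites *$q$-shallow* if, at some vertex, both are among the first $q$ sites of $S$.

**Lemma 3.3 (Counting Shallow Sequences).** Let $B\subseteq S$ and let $q_1,\dots,q_b\ge2$ be integers. Consider sequences $(e_0,\dots,e_b)$ of distinct sites of $B$ such that $\{e_a,e_{a'}\}$ is $q_{a'}$-shallow whenever $a<a'$. Their number is at most
$$|B|\prod_{a=1}^b(12\Delta q_a).$$

*Proof.* We first count the $q$-shallow pairs in $B$. Sample each site of $B$ with probability $1/q$. A $q$-shallow pair forms the first two sampled sites at some vertex with probability at least $q^{-2}(1-1/q)^{q-2}\ge q^{-2}/3$. By Lemma 3.1, the expected number of pairs that do so is at most $\Delta|B|/q$. So $B$ contains at most $3\Delta q|B|$ pairs that are $q$-shallow.

This bound holds for every subset. We can therefore order $B$ so that each site $e$ has a set $B^+(e)$ of at most $6\Delta q_b$ later $q_b$-shallow partners.

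Now use induction on $b$, the case $b=0$ being trivial. Put $Q=\prod_{a<b}(12\Delta q_a)$.

- If $e_b$ is the earliest site of the sequence, the others lie in $B^+(e_b)$. There are at most $|B|\cdot6\Delta q_b\cdot Q$ such sequences.
- Otherwise $e_b\in B^+(e)$, where $e$ is the earliest of $e_0,\dots,e_{b-1}$. There are at most $|B|Q\cdot6\Delta q_b$ such sequences. ∎

The next lemma is purely combinatorial. A *sequence family* over $I$ is a set of sequences of distinct elements of $I$ that contains the empty sequence and is closed under taking prefixes. We write $\tau i$ for $\tau$ followed by $i$.

Let $I$ be linearly ordered. A sequence family $\mathcal C$ *witnesses* a set $Z\subseteq I$ if $Z$ is empty, or if $z=\min Z$ satisfies
$$\tau\in\mathcal C,\quad\tau\subseteq Z\setminus\{z\}\quad\Longrightarrow\quad\tau z\in\mathcal C .$$

**Lemma 3.4 (Truncated Inclusion–Exclusion).** Let $(\mathcal C_x)_x$ be a nonempty finite collection of sequence families over a finite ordered set $I$. Let $0<\kappa\le1$ and $W>1$ satisfy
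$$\sum_x\sum_{\tau\in\mathcal C_x}\kappa^{|\tau|}\le W.$$
Then there is a set $\mathcal T$ of sequences of length at most $r$, with sets $U_\tau\subseteq I$ of size at most $(r+1)W^{1/r}/\kappa$, such that the following holds. For every sequence family $\mathcal C$ contained in some $\mathcal C_x$, and every $Z$ that $\mathcal C$ witnesses,
$$\mathbf 1[Z=\emptyset]=\sum_{\tau\in\mathcal T\cap\mathcal C}(-1)^{|\tau|}\,\mathbf 1[\tau\subseteq Z]\,\mathbf 1[U_\tau\cap Z=\emptyset].\tag{2}$$

*Proof.* Define
$$\Psi(\tau)=\sum_x\ \sum_{\tau'\in\mathcal C_x\text{ with prefix }\tau}\kappa^{|\tau'|-|\tau|}.$$
Then $\Psi(\emptyset)\le W$ and $\kappa\sum_i\Psi(\tau i)\le\Psi(\tau)$. By prefix closure, every nonzero value of $\Psi$ is at least $1$.

Let $I_\tau$ be the set of elements smaller than the last entry of $\tau$, with $I_\emptyset=I$. Call $i\in I_\tau$ *popular for $\tau$* if $\Psi(\tau i)>W^{-1/r}\Psi(\tau)$. At most $W^{1/r}/\kappa$ elements are popular for $\tau$. Let $U_\tau$ consist of the elements that are popular for some prefix of $\tau$, including $\tau$ itself.

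Build $\mathcal T$ from the empty sequence by adding $\tau i$ whenever $\tau\in\mathcal T$, $i\in I_\tau\setminus U_\tau$ and $\Psi(\tau i)>0$. Every $\tau\in\mathcal T$ is decreasing and satisfies $1\le\Psi(\tau)\le W^{1-|\tau|/r}$. This gives both size bounds.

For $\tau\in\mathcal T$, put
$$t(\tau)=\mathbf 1[\tau\in\mathcal C]\,\mathbf 1[\tau\subseteq Z]\,\mathbf 1[U_\tau\cap Z=\emptyset],\qquad g(\tau)=t(\tau)\,\mathbf 1[I_\tau\cap Z=\emptyset].$$
We claim that
$$g(\tau)=t(\tau)-\sum_{i:\ \tau i\in\mathcal T}g(\tau i).$$
Since $U_{\tau i}\cup I_{\tau i}=U_\tau\cup\{i':i'<i\}$, we have $g(\tau i)=1$ exactly when $t(\tau)=1$, $\tau i\in\mathcal C$ and $i=\min Z$. There are three cases.

- If $t(\tau)=0$, both sides are zero.
- If $t(\tau)=1$ and $I_\tau\cap Z=\emptyset$, the sum is zero and both sides are one.
- Otherwise $z=\min Z$ lies in $I_\tau\setminus U_\tau$. The witness property gives $\tau z\in\mathcal C$, and hence $\tau z\in\mathcal T$. The sum is one and both sides are zero.

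Unrolling the claim from $g(\emptyset)=\mathbf 1[Z=\emptyset]$ gives (2). ∎

These lemmas are needed only in the analysis. The data structure takes any public matrix $K$ and estimates $\sum_{x\in X}K(x,y)$.

> **Algorithm 1: GraphKDE**
>
> **Init**$(K,X,\epsilon)$
> 1. Find $K(x,y)=\langle u_x,v_y\rangle$ with $\|u_x\|_2\le1$ and $\|v_y\|_2\le2\gamma_2(K)$.
> 2. Let $n_x$ be the multiplicity of $x$ in $X$, and let $\lambda=8/\epsilon$.
> 3. Independently for each $x$, draw $\eta_x\sim\mathsf{Laplace}(\lambda)$ with probability $1/N$, and otherwise set $\eta_x=0$.
> 4. Draw a standard Gaussian vector $g$, and set $z=\sum_x(n_x+\eta_x)u_x+\lambda\sqrt{\ln N}\,g$.
> 5. Store $A_y=\langle z,v_y\rangle$ for each $y$.
>
> **Query**$(y)$: return $A_y$.

### 3.2 Time Complexity

We assume exact real arithmetic and exact sampling of the noise.

**Lemma 3.5 (Time and Space).** Init takes $O(n)+\mathrm{poly}(N)$ time and stores $N$ numbers. Query takes $O(1)$ time.

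*Proof.* The norm $\gamma_2$ is the value of a semidefinite program [LMSS07]. We solve it to inverse-polynomial relative accuracy and append an exact factorization of the residual, using Fact C.1(c). The remaining steps are immediate. ∎

### 3.3 Privacy Guarantees

**Lemma 3.6 (Differential Privacy).** Algorithm 1 is $\epsilon$-DP.

*Proof.* It suffices to show that changing one $n_x$ by $1$ changes probabilities by a factor of at most $e^{\epsilon/2}$.

Since $\|u_x\|_2\le1$, we can write $g=g_1u_x+g'$, where $g_1$ is standard normal and independent of $g'$. The output then depends on $n_x$ only through $n_x+\eta_x+\lambda\sigma g_1$, where $\sigma=\sqrt{\ln N}\ge1$. After division by $\lambda$, this noise has density
$$f=(1-1/N)\varphi+\psi/N.$$
Here $\varphi$ is the density of $\mathcal N(0,\sigma^2)$, and $\psi$ is its convolution with $\mathsf{Laplace}(1)$.

We have $|\psi'|\le\psi$, and Jensen's inequality gives $\psi(s)\ge\frac12e^{-|s|-\sigma}$. If $|s|\le4\sigma^2$, then $|\varphi'(s)|\le4\varphi(s)$. If $|s|>4\sigma^2$, then
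$$|\varphi'(s)|\le\tfrac{|s|}2e^{-2|s|}\le e^{-3|s|/2}\le e^{-|s|-2\sigma^2}\le2\psi(s)/N.$$
So $|f'|\le4f$ everywhere. A shift by $1/\lambda$ therefore changes $f$ by a factor of at most $e^{4/\lambda}=e^{\epsilon/2}$. ∎

### 3.4 Error Guarantee

**Lemma 3.7 (Error).** The answers are unbiased, with standard deviation $O(\epsilon^{-1}\sqrt{\log N}\,\gamma_2(K))$.

*Proof.* The error is $\sum_x\eta_xK(x,y)+\lambda\sqrt{\ln N}\langle g,v_y\rangle$. It has mean zero and variance at most $\lambda^2(2+\ln N)\|v_y\|_2^2$. ∎

It remains to prove our main structural result.

**Theorem 3.8 (Factorization of Distances).** For every $K_h$-minor-free directed graph with nonnegative lengths and every $R>0$,
$$\gamma_2\big(\min\{d,R\}\big)\le R\cdot\exp\big(O_h(\sqrt{\log N\log\log N})\big).$$
Distances may be infinite.

By Fact C.1(c), we may assume that $N$ is large in terms of $h$. We also *normalize* the graph as follows.

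- Scale so that $R=N^2$, and round all lengths up to integers. Each entry of $\min\{d,R\}$ changes by at most $N$, so its norm changes by at most $N^{3/2}\le R$.
- Cap all lengths at $R$. Join the components by bridges of length $R$, and add a reverse arc of length $R$ for every arc. This preserves $\min\{d,R\}$ and creates no $K_h$ minor.

A normalized graph is strongly connected and has integer lengths in $[0,R]$.

### 3.5 Distance Queries Through a Few Directed Paths

For a family $\mathcal P$ of directed paths, define
$$D_{\mathcal P}(x,y)=\min\Big\{R,\ \min_{P\in\mathcal P}\min_{s\in P}\big(d(x,s)+d(s,y)\big)\Big\},\qquad D_\emptyset=R.$$

**Lemma 3.9.** In a normalized graph, let $\mathcal P$ consist of $m\le N$ directed paths of length at most $R$. Then $\gamma_2(D_{\mathcal P})\le(m+1)R\Lambda$.

*Proof.* Assume $m\ge1$.

**Part I: Dividing the budget.** For $s\in P$, let $\omega(s)\in[0,R]$ be the length of $P$ up to $s$. Suppressing the dependence on $P$, put
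$$a_x(s)=d(x,s)-\omega(s)\ge-R,\qquad b_y(s)=d(s,y)+\omega(s)\ge0.$$
Along $P$, the function $a_x$ is nonincreasing and $b_y$ is nondecreasing.

For integers $v$ and $w$, let $\mathrm{first}_x(P,v)$ be the first vertex of $P$ with $a_x\le v$, and let $\mathrm{last}_y(P,w)$ be the last with $b_y\le w$. If there is no such vertex, set them to $+\infty$ and $-\infty$ respectively.

Call $(P,v,w)$ a *hit* for $(x,y)$ if some $s\in P$ has $a_x(s)\le v$ and $b_y(s)\le w$. This is equivalent to each of the three conditions
$$\mathrm{first}_x(P,v)\le\mathrm{last}_y(P,w),\qquad b_y(\mathrm{first}_x(P,v))\le w,\qquad a_x(\mathrm{last}_y(P,w))\le v,\tag{3}$$
where a condition that involves a nonexistent vertex is false.

For an integer $0\le\theta<R$, let $Z_\theta(x,y)$ be the set of pairs $(P,v)$ such that $(P,v,\theta-v)$ is a hit. These pairs have $|v|,|\theta-v|\le2R$. Since distances are integers,
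$$R-D_{\mathcal P}(x,y)=\sum_{\theta=0}^{R-1}\mathbf 1[Z_\theta\ne\emptyset]=\sum_{\theta=0}^{R-1}\ \sum_{(P,v)\in Z_\theta}\frac1{|Z_\theta|}.\tag{4}$$

We define two site systems, each of size at most $5mR$.

- $S_x$ has a site $(P,v)$ whenever $|v|\le2R$ and $s=\mathrm{first}_x(P,v)$ exists. It is located at $s$, and its cost at $y$ is $v+b_y(s)$.
- $S'_y$, in the reversed graph, has a site $(P,w)$ whenever $|w|\le2R$ and $s=\mathrm{last}_y(P,w)$ exists. It is located at $s$, and its cost at $x$ is $w+a_x(s)$.

By (3), the sites of cost at most $\theta$ correspond in the two systems:

> **(∗)** $Z_\theta(x,y)$ is an initial segment of $S_x$ in the order at $y$. Its image under $(P,v)\mapsto(P,\theta-v)$ is an initial segment of $S'_y$ in the order at $x$.

**Part II: Naming the terms.** Fix a balanced binary search tree on the vertices of each path. Each vertex counts as its own ancestor.

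An *anchor* is a tuple $\alpha=(P,j,\xi,\zeta)$ with $j\in P$ and integers $0\le\xi,\zeta<R$. There are at most $N^6$ anchors. Put
$$v_\alpha(x)=a_x(j)+\xi,\qquad w_\alpha(y)=b_y(j)+\zeta.$$

- Row $x$ *accepts* $\alpha$ if $|v_\alpha(x)|\le2R$ and $j$ is an ancestor of $\mathrm{first}_x(P,v_\alpha(x))$.
- Column $y$ *accepts* $\alpha$ if $|w_\alpha(y)|\le2R$ and $j$ is an ancestor of $\mathrm{last}_y(P,w_\alpha(y))$.
- The anchor is *active* for $(x,y)$ if both accept it and $v_\alpha(x)+w_\alpha(y)<R$.

Active anchors are in bijection with the terms of (4). Given $(P,v)\in Z_\theta$, let $j$ be the lowest common ancestor of $\mathrm{first}_x(P,v)$ and $\mathrm{last}_y(P,\theta-v)$. It lies between them, so $\xi=v-a_x(j)$ and $\zeta=\theta-v-b_y(j)$ are nonnegative, with sum at most $\theta$. Conversely, the vertex $j$ of an active anchor lies between these two vertices and is an ancestor of both. It is therefore their lowest common ancestor.

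We describe all other hits relative to the anchor. Let $I=\mathcal P\times\{-4R,\dots,4R\}$. For $i=(P',u)\in I$, let $\chi_i^\alpha(x,y)$ indicate that
$$\big(P',\ v_\alpha(x)+u,\ w_\alpha(y)-u\big)$$
is a hit. By (3), $\chi_i^\alpha$ is a threshold matrix. Put
$$Y^\alpha(x,y)=\{i\in I\setminus\{(P,0)\}:\chi^\alpha_i(x,y)=1\}.$$

For an active anchor, $Y^\alpha\cup\{(P,0)\}$ is a translate of $Z_\theta$, where $\theta=v_\alpha(x)+w_\alpha(y)$. It contains $(P,u)$ for all $-\xi\le u\le\zeta$, as the vertex $j$ shows. Hence
$$|Y^\alpha|\ge\xi+\zeta,\qquad R-D_{\mathcal P}(x,y)=\sum_{\alpha\text{ active}}\frac1{1+|Y^\alpha|}.\tag{5}$$

**Part III: Random priorities.** Draw $\rho_0$ and $(\rho(i))_{i\in I}$ independently and uniformly from $(0,1)$. Order $I$ by $\rho$, and let $Y^\alpha_0=\{i\in Y^\alpha:\rho(i)<\rho_0\}$. This set is empty with probability $1/(1+|Y^\alpha|)$. Therefore
$$R-D_{\mathcal P}=\mathbb E[M],\qquad M(x,y):=\sum_{\alpha\text{ active}}\mathbf 1[Y^\alpha_0=\emptyset].$$

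Let $\ell=20\ln N$. Let $q(i)$ be the least power of two that is at least $\min\{2\ell/\rho(i),|I|\}$. It takes at most $\ell$ values, and $\Pr[q(i)=q]\le4\ell/q$.

Relative to a site $e_0=(P,v)\in S_x$, we say that the index $(P',u)$ *names* the pair $(P',v+u)$. Let $\mathcal C_x(e_0)$ be the family of sequences $(i_1,\dots,i_b)$ with two properties:

- they name sites $e_1,\dots,e_b\in S_x$ such that $e_0,\dots,e_b$ are distinct;
- $\{e_a,e_{a'}\}$ is $q(i_{a'})$-shallow for all $0\le a<a'\le b$.

Define $\mathcal C'_y(e_0)$ for $e_0=(P,w)\in S'_y$ in the same way, with $(P',u)$ naming $(P',w-u)$.

Distinct indices have independent priorities. Apply Lemma 3.3 to each possible list of values $q(i_1),\dots,q(i_b)$. The expected number of pairs $(e_0,\tau)$ with $\tau\in\mathcal C_x(e_0)$ and $|\tau|=b$ is then at most $|S_x|(48\Delta\ell^2)^b$. With $\kappa=1/(96\Delta\ell^2)$, it follows that
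$$\Phi_x:=\sum_{e_0\in S_x}\ \sum_{\tau\in\mathcal C_x(e_0)}\kappa^{|\tau|}\qquad\text{satisfies}\qquad\mathbb E[\Phi_x]\le10mR.\tag{6}$$
The same holds for columns.

Call the priorities *good* if both of the following hold:

- $\sum_x\Phi_x\le N^{20}$;
- every nonempty $Y^\alpha(x,y)$ contains an index of priority at most $\ell/|Y^\alpha(x,y)|$.

By Markov's inequality and a union bound over at most $N^8$ sets, they are good with probability at least $1-2N^{-12}$. The entries of $M$ are at most $N^6$, so $\gamma_2(\mathbb E[M\mathbf 1_{\rm bad}])\le1$ by Fact C.1(c).

**Part IV: Expansion.** Fix good priorities. If an active anchor has $Y^\alpha_0=\emptyset$, then (5) gives $\xi+\zeta\le|Y^\alpha|\le\ell/\rho_0$. We may thus restrict the sum defining $M$ to anchors with $\xi,\zeta\le\ell/\rho_0$.

For each such anchor that some row accepts, apply Lemma 3.4 with $W=N^{20}$ to the families $\mathcal C_x(P,v_\alpha(x))$ of the accepting rows. This gives a set $\mathcal T^\alpha$ and sets $U_\tau$ of size at most $\Lambda$.

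Let $\alpha$ be active for $(x,y)$. We claim that
$$\mathcal C=\mathcal C_x(P,v_\alpha(x))\cap\mathcal C'_y(P,w_\alpha(y))$$
witnesses $Y^\alpha_0$. If $Y^\alpha_0$ is nonempty, its least element $z$ is also the least element of $Y^\alpha$. Goodness gives $1+|Y^\alpha|\le q(z)$. By (∗), any two of the sites named by $Y^\alpha\cup\{(P,0)\}$ form a $q(z)$-shallow pair, both in $S_x$ and in $S'_y$. So $z$ can be appended to any $\tau\in\mathcal C$ with entries in $Y^\alpha_0\setminus\{z\}$, as claimed.

By (2), $M$ is a signed sum of matrices indexed by the pairs $(\alpha,\tau)$ with $\tau\in\mathcal T^\alpha$. Each is supported on the rectangle of accepting rows and columns whose families contain $\tau$. On that rectangle it equals
$$\mathbf 1[v_\alpha(x)+w_\alpha(y)<R]\cdot\mathbf 1[\tau\subseteq Y^\alpha_0]\cdot\mathbf 1[U_\tau\cap Y^\alpha_0=\emptyset].\tag{7}$$

**Part V: Each term has small norm.** The first factor of (7) is a threshold matrix. The second is either zero or a product of at most $r$ threshold matrices. The third is $\prod_{i\in U}(1-\chi^\alpha_i)$, where $U=\{i\in U_\tau\setminus\{(P,0)\}:\rho(i)<\rho_0\}$.

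To bound the third factor, fix $y$. For $i=(P',u)\in U$, let $s_i=\mathrm{last}_y(P',w_\alpha(y)-u)$. If $s_i$ does not exist, then $\chi^\alpha_i(\cdot,y)=0$ and we discard $i$. Otherwise (3) gives
$$\chi_i^\alpha(x,y)=\mathbf 1\big[a_x(s_i)-u\le a_x(j)+\xi\big].$$
This compares the costs at $x$ of two sites in the reversed graph: a site $i$ located at $s_i$, and a site $\star$ located at $j$. Break ties against $\star$. The third factor is then the indicator that $\star$ is first.

By Lemma 3.2, the third factor is a linear combination of products of at most $\Delta$ of the matrices $\chi_i^\alpha$ and $1-\chi_i^\alpha$, $i\in U$. The coefficients depend only on $y$ and are at most $|U|+1$ in absolute value. There are at most $(2|U|+1)^\Delta$ such products. By Fact C.1, the matrix (7) has norm at most
$$(|U|+1)(2|U|+1)^\Delta\,O(\log N)^{\Delta+r+1}\le\Lambda.$$

**Part VI: Each row and column meets few terms.** Fix a row $x$. An anchor that it accepts is determined by three choices:

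- the site $e_0=(P,v_\alpha(x))$;
- one of at most $\ell$ ancestors $j$ of that site's location;
- one of at most $\min\{R,1+\ell/\rho_0\}$ values of $\zeta$.

All sequences in $\mathcal T^\alpha$ have length at most $r$. So $x$ lies in at most
$$\ell\cdot\min\{R,1+\ell/\rho_0\}\cdot\kappa^{-r}\Phi_x$$
rectangles. The variables $\rho_0$ and $\Phi_x$ are independent, and $\mathbb E\min\{R,1+\ell/\rho_0\}=O(\ell^2)$. By (6), the expectation of this bound is at most $mR\Lambda$. The same argument applies to columns, with $\xi$ in place of $\zeta$.

Fact C.1(d) now gives $\gamma_2(\mathbb E[M\mathbf 1_{\rm good}])\le mR\Lambda$. Adding the constant matrix $R$ and the contribution of bad priorities proves the lemma. ∎

### 3.6 Distance Queries on the Whole Graph

We first need a path separator that works for an arbitrary spanning tree. Its proof follows ideas of [AG06, DMW17].

**Lemma 3.10 (Separator).** Every $K_h$-minor-free graph $H$ has a set $A$ of $O(1)$ vertices with the following property. Suppose $H-A$ has a component $C$ with more than $|H|/2$ vertices, and let $T$ be any rooted spanning tree of $C$. Then one can delete $O(1)$ root paths of $T$ from $C$ so that all remaining components have at most $|H|/2$ vertices.

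*Proof.* In the tree decomposition of Fact C.2, choose a bag $\beta$ such that every component of $H-\beta$ has at most $|H|/2$ vertices. Let $\Gamma$ be its torso and $A$ its apex set. The neighborhood of each component of $H-\beta$ is a clique of $\Gamma$.

The component $C$ meets $\beta$. Rerooting costs a factor of two in the number of paths, so assume that the root of $T$ lies in $\beta$. For every other $v\in\beta\cap C$, let $\pi(v)$ be its nearest proper ancestor in $\beta$. Then $v\pi(v)$ is an edge of $\Gamma-A$.

Modify the embedded part $G_0$ of $\Gamma-A$ as follows.

- Delete the non-boundary vertices outside $C$.
- Join consecutive boundary vertices of each vortex.
- Add a vertex $z$ adjacent to all boundary vertices, and to the root of $T$ if it lies in $G_0$.

The resulting graph $G_0^+$ has Euler genus $O(1)$. To see this, put one copy of $z$ in each vortex disc and one beside the root, and identify the copies through $O(1)$ handles.

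Give every neighbor of $z$ the parent $z$, and give every other vertex $v\ne z$ the parent $\pi(v)$. Such a $v$ lies in no vortex, so $v\pi(v)$ is an edge of $G_0$. We obtain a spanning tree of $G_0^+$ rooted at $z$. Each of its root paths contains at most one boundary vertex, and its vertices in $C$ lie on one root path of $T$.

Apply Fact C.3 to this tree. To each resulting bag, add the vortex bag $B_v$ of every boundary vertex $v$ in it. For each vortex vertex $u$, the set $\{v:u\in B_v\}$ is connected in $G_0^+$, so the bags containing $u$ still form a subtree. Intersect all bags with $C$. This gives a tree decomposition of $\Gamma[\beta\cap C]$ in which every bag is covered by $O(1)$ root paths of $T$.

Assign each vertex of $\beta\cap C$ to a node whose bag contains it. Assign each component of $C-\beta$ to a node whose bag contains its neighbors in $C$; such a node exists because these neighbors form a clique. Choose a node none of whose branches is assigned more than $|C|/2$ vertices. After its bag is deleted, each component of $C$ lies within one branch or is a component of $H-\beta$. ∎

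**Lemma 3.11 (Ordered Segments).** A normalized graph has an ordered family of directed paths of length at most $R$, called *segments*, that covers $V$. Each vertex $x$ has a list $L_x$ of $O(\log N)$ segments with the following property. For every walk of length at most $R$ from $x$ to $y$, the least segment that the walk meets belongs to $L_x\cap L_y$.

*Proof.* We recurse on connected induced subgraphs $H$, starting with $G$. Take $A$ from Lemma 3.10. Output its vertices as one-vertex segments, and add them to the list of every vertex of $H$.

If the large component $C$ exists, layer it as in [Tho04], using distances inside $C$. Layer $0$ is a single vertex. Among the vertices not yet placed:

- for odd $i$, layer $i$ contains those reachable from an earlier layer within distance $R$;
- for even $i>0$, layer $i$ contains those that reach an earlier layer within distance $R$.

Every vertex is placed, since $C$ is connected and all lengths are at most $R$. If the lowest layer met by a walk of length at most $R$ in $C$ is $i$, then the walk lies in layers $i$, $i+1$ and $i+2$.

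Attach each layer to the earlier ones by a shortest-path forest in the corresponding direction. This gives a rooted spanning tree of $C$. A root path meets each layer in at most one directed path, of length at most $R$.

Take the $O(1)$ root paths from Lemma 3.10, and output their nonempty intersections with the layers as segments. For $x\in C$, add to $L_x$ those segments that lie within two layers of $x$. Then delete all these segments and $A$, and recurse on the remaining components of $H$. Segments are ordered by the time they are output.

The recursion has depth $O(\log N)$, which bounds the lists. Now consider a walk of length at most $R$, and let $H$ be the call that output its least segment. The walk avoids the segments of all ancestor calls, so it lies in $H$. If the segment comes from $A$, it is in both lists. Otherwise the walk avoids $A$ and lies in three consecutive layers of $C$, so the segment is again in both lists. ∎

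*Proof of Theorem 3.8.* For an integer $0\le\theta<R$, let $Z_\theta(x,y)$ now denote the set of segments met by some walk of length at most $\theta$ from $x$ to $y$. For every family $\mathcal P$ of segments,
$$\min\{d(x,y),R\}=\sum_{\theta=0}^{R-1}\mathbf 1[Z_\theta=\emptyset],\qquad D_{\mathcal P}(x,y)=\sum_{\theta=0}^{R-1}\mathbf 1[\mathcal P\cap Z_\theta=\emptyset].$$

Let $t=O(\log N)$ bound the list sizes, and let $\mathcal C_x$ contain all sequences of distinct members of $L_x$. By Lemma 3.11, the least element of a nonempty $Z_\theta$ lies in $L_x\cap L_y$. Hence $\mathcal C_x\cap\mathcal C_y$ witnesses every $Z_\theta$.

Apply Lemma 3.4 with $\kappa=1/(2t)$ and $W=2N$. In (2), substitute
$$\mathbf 1[\tau\subseteq Z]=\sum_{Q\subseteq\tau}(-1)^{|Q|}\,\mathbf 1[Q\cap Z=\emptyset],$$
and sum over $\theta$. This gives
$$\min\{d(x,y),R\}=\sum_{\tau\in\mathcal T\cap\mathcal C_x\cap\mathcal C_y}\ \sum_{Q\subseteq\tau}(-1)^{|\tau|+|Q|}\,D_{U_\tau\cup Q}(x,y).$$

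Each family $U_\tau\cup Q$ has at most $\Lambda\le N$ segments. By Lemma 3.9, the inner sum has norm at most $2^rR\Lambda$. Each vertex takes part in at most $(t+1)^r\le\Lambda$ sequences $\tau$. Fact C.1(d) completes the proof. ∎

**Theorem 3.12 (DP Distance Query, Formal Version of Theorem 1.2).** Let $G$ be a $K_h$-minor-free directed graph with nonnegative lengths, and let $R,\epsilon>0$. Algorithm 1 with $K=\min\{d,R\}$ is $\epsilon$-DP and stores $N$ numbers.

- **Init** takes $O(n)+\mathrm{poly}(N)$ time.
- **Query**$(y)$ takes $O(1)$ time. It returns an unbiased estimate $A$ of $A'=\sum_{x\in X}\min\{d(x,y),R\}$ with
$$\mathbb E|A-A'|\le\epsilon^{-1}R\cdot\exp\big(O_h(\sqrt{\log N\log\log N})\big).$$

If all distances are at most $R$, then $A'$ is the exact distance sum.

*Proof.* Lemma 3.5 gives the time and space bounds, and Lemma 3.6 gives privacy. Lemma 3.7 and Theorem 3.8 give the error. ∎

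**Remark 3.13 (Comparing with Prior Work).** The approximation ratio is $1$, as in [LHR+24]. The factor $\sqrt N$ of the noisy histogram becomes $N^{o(1)}$. The algorithm needs neither $h$ nor a decomposition of $G$.

## 4 Lower Bound Without an Excluded Minor

**Theorem 4.1.** Let $0<\epsilon\le1$ and $n\ge N/\epsilon$. There is an undirected $N$-vertex graph of diameter at most $R$ on which every $\epsilon$-DP data structure has error $\Omega(\epsilon^{-1}R\sqrt N)$. For infinitely many $N$, there is also one of maximum degree four that requires error $\Omega(\epsilon^{-1}R\sqrt N/\log^{1.5}N)$.

*Proof.* Let $m=2^b$, and let $H_{yx}=(-1)^{\langle x,y\rangle}$ for $x,y\in\{0,1\}^b$. Suppose the graph has vertices $p_{x,e}$, for $e\in\{0,1\}$, and $q_y$ such that
$$d(p_{x,e},q_y)=c_0-c\,(-1)^eH_{yx}\tag{8}$$
for some $c_0,c>0$.

Choose independent uniform bits $e_x$, and put $\sigma_x=(-1)^{e_x}$. Place $B=\lfloor1/\epsilon\rfloor$ points at each $p_{x,e_x}$, and place the other points at a fixed vertex. A data structure with error $Z$ yields estimates of $(H\sigma)_y$ with expected error at most $Z/(cB)$.

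Let $s\in\{\pm1\}^m$ be the signs of these estimates. Khintchine's inequality gives $\mathbb E|(H\sigma)_y|\ge\sqrt{m/2}$, so
$$\mathbb E\langle H\sigma,s\rangle\ge m\big(\sqrt{m/2}-2Z/(cB)\big).$$
Flipping $\sigma_x$ moves at most $1/\epsilon$ points. Privacy therefore gives $|\mathbb E[\sigma_x\mid s]|\le\tanh(1/2)<1/2$, and so
$$\mathbb E\langle H\sigma,s\rangle\le\tfrac12\,\mathbb E\|H^\top s\|_1\le\tfrac12m^{3/2}.$$
Together, these inequalities give $Z\ge cB\sqrt m/10$.

For the first claim, take the largest $m$ with $3m\le N$. In the complete graph, use (8) as edge lengths, with $c_0=3R/4$ and $c=R/4$. Give all other edges length $R$. All lengths lie in $[R/2,R]$, so they equal the distances.

For the second claim, take vertices $(i,z,e)$ with $0\le i\le b$, $z\in\{0,1\}^b$ and $e\in\mathbb Z_2$. Join $(i-1,z,e)$ to $(i,z',e+z_iz'_i)$ whenever $z$ and $z'$ agree outside coordinate $i$. Also join $(b,z,0)$ to $(b,z,1)$.

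With unit lengths, the distance from $(0,x,e)$ to $(b,y,0)$ is $b+((e+\langle x,y\rangle)\bmod2)$, and the diameter is at most $4b+2$. After scaling, (8) holds with $c=R/(8b+4)$. Since $N=2(b+1)m$, the claim follows. ∎

**Corollary 4.2 (Dichotomy).** Consider a minor-closed class of graphs, with arbitrary directions and lengths, and with all distances at most $R$. Let $\epsilon\le1$ and $n\ge N/\epsilon$. If the class omits some graph, its optimal worst-case error is at most $\epsilon^{-1}R\,N^{o(1)}$. Otherwise it is $\Theta(\epsilon^{-1}R\sqrt N)$.

*Proof.* A minor-closed class that omits a graph omits some $K_h$, so Theorem 3.12 applies. For the class of all graphs, adding $\mathsf{Laplace}(2/\epsilon)$ to each vertex count matches Theorem 4.1. ∎

## 5 Concluding Remarks

Small, purely additive error for private distance queries does not require coordinates, an isometric embedding, or symmetry. An excluded minor is enough (Theorem 3.12), and among minor-closed classes it is also necessary (Corollary 4.2). The underlying factorization bound (Theorem 3.8) is a statement about shortest paths alone, and may have uses outside privacy.

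## Appendix

## A Related Work

**Private Distance Queries and Kernel Density Estimation.** The closest works are [HR14, WNM23, BLM+24, LHR+24]. They treat normed spaces, or reach other metrics through embeddings. Private shortest paths in the model of Sealfon [Sea16] are a different problem: there the edge lengths are private.

**Factorization Mechanisms.** The connection between $\gamma_2$ and privacy is established in [NTZ13, ENU20], and pure-DP counterparts for average error appear in [NTZ13, Nik23]. Zou [Zou26] uses Laplace noise on the input for pure-DP query release. Lemmas 3.6 and 3.7 are included to give a self-contained per-query bound; our contribution is Theorem 3.8. Section 4 is a Hadamard reconstruction argument in the style of Dwork and Yekhanin [DY08].

**Distances in Minor-Free Graphs.** The alternating layers are due to Thorup [Tho04]. Path separators for undirected minor-free graphs are due to Abraham and Gavoille [AG06], and our treatment of vortices follows [DMW17].

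The fact that Voronoi cells contract to a minor also underlies the VC-dimension bounds of [LW24, KZ25]. Bounded VC-dimension alone allows a polynomial factorization norm, as halfplanes show. Sharper counts of distance patterns are known for unweighted undirected planar graphs [FMW26].

**Combinatorial Tools.** Lemma 3.2 uses the low-degree deletion idea of Kirkpatrick [Kir83]. The pair count in Lemma 3.3 is the argument of Clarkson and Shor [CS89]. Cancelling inclusion–exclusion terms through a least element goes back to Whitney [Whi32], and [GMP+15] use a random order for this purpose. Lemma 3.4 adds the truncation by popularity, which keeps the formula short for rows and columns simultaneously.

## B Limitations and Future Work

**Limitations.** Our bound is subpolynomial in $N$ but not polylogarithmic. It need not improve on generic methods when $n$ is very small. The error is an expectation for each fixed query, as in [LHR+24]. The constants depend on $h$, preprocessing solves a semidefinite program, and we report no experiments. Kernels with jumps, such as exact counting in balls, are not covered.

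**Future Work.** We do not know whether Theorem 3.8 holds with a polylogarithmic factor for all minor-free directed graphs. Near-linear preprocessing time is another natural goal.

## C Basic Facts

**Fact C.1.** The following hold for $N\times N$ matrices.

- (a) $\gamma_2$ is a norm. It does not increase when rows or columns are multiplied by numbers in $[-1,1]$.
- (b) $\gamma_2$ is submultiplicative under entrywise products.
- (c) $\gamma_2(M)\le\sqrt N\max_{x,y}|M(x,y)|$.
- (d) Let $M=\mathbb E\sum_iM_i$ for a random finite family with finitely many outcomes. Suppose each $M_i$ vanishes outside a rectangle $X_i\times Y_i$ and has $\gamma_2(M_i)\le\beta$. Suppose also that, in expectation, each row lies in at most $t$ sets $X_i$ and each column in at most $t$ sets $Y_i$. Then $\gamma_2(M)\le t\beta$.
- (e) Threshold matrices have norm $O(\log N)$.

*Proof.* For (a), concatenate or scale the vectors. For (b), take tensor products. For (c), use the standard basis on one side.

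For (d), factor each $M_i$ with vectors of squared length at most $\beta$ that vanish outside $X_i$ and $Y_i$. Concatenate them over all terms and outcomes, weighting each outcome by the square root of its probability.

For (e), sort the $2N$ values as the leaves of a balanced binary tree, breaking ties according to the inequality. The matrix is a sum of all-ones rectangles, one for each internal node. Now apply (d). ∎

The *torso* of a bag in a tree decomposition is the graph induced on the bag, with its intersection with each adjacent bag made into a clique.

**Fact C.2 (Structure Theorem [RS03]; see [DMW17]).** For every $h$ there is a constant $c$ such that every $K_h$-minor-free graph has a tree decomposition of the following kind. After deleting at most $c$ *apex* vertices, each torso is the union of a graph $G_0$ and at most $c$ pairwise disjoint *vortices*.

- $G_0$ is embedded in a surface of Euler genus at most $c$.
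- Each vortex meets $G_0$ exactly in its *boundary vertices* $v_1,\dots,v_k$. These lie in this order on the boundary of a disc whose interior avoids $G_0$. The discs are disjoint.
- Each vortex has a path decomposition $(B_{v_1},\dots,B_{v_k})$ of width at most $c$, with $v_i\in B_{v_i}$.

**Fact C.3 ([DHHW22]; see also [Epp00, DMW17]).** Let $T$ be a rooted spanning tree of a graph of Euler genus $g$. Then the graph has a tree decomposition in which each bag is covered by $O(g+1)$ root paths of $T$.

## D Kernel and $d^p$ Queries

Call $\phi:[0,\infty]\to\mathbb R$ *admissible* if
$$\phi(t)=\int_{(0,\infty)}(1-t/s)_+\,d\nu(s)$$
for a finite signed measure $\nu$. Let $\|\phi\|$ be the total variation of $\nu$.

The kernels $e^{-t^2}$, $e^{-t}$, $1/(1+t)$ and $1/(1+t^2)$ are admissible, with $d\nu=s\phi''(s)\,ds$. So is the Epanechnikov kernel $(1-t^2)_+$, for which $\nu$ has an atom of mass $2$ at $1$ and density $-2s$ on $(0,1)$. In all these cases $\|\phi\|=O(1)$.

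**Theorem D.1.** Let $G$ be a $K_h$-minor-free directed graph with nonnegative lengths. Algorithm 1 has the privacy, time and space guarantees of Theorem 3.12, with the following errors.

1. For $K=\phi(d/\sigma)$, with $\phi$ admissible and any bandwidth $\sigma>0$, the error is at most $\epsilon^{-1}\|\phi\|\Lambda$.
2. For $K=d^p$, with $p>1$ and all distances at most $R$, the error is at most $\epsilon^{-1}pR^p\Lambda$.

*Proof.* By Theorem 3.8, the matrix $(1-d/s)_+=1-\min\{d,s\}/s$ has norm at most $\Lambda$ for every $s>0$. Replacing $s$ by $\sigma s$ and integrating against $\nu$ gives $\gamma_2(\phi(d/\sigma))\le\|\phi\|\Lambda$.

For $0\le t\le R$, we have
$$t^p=pR^{p-1}t-\int_0^Rp(p-1)s^{p-2}\min\{t,s\}\,ds.$$
Theorem 3.8 then gives $\gamma_2(d^p)\le(2p-1)R^p\Lambda$. Both claims follow from Lemma 3.7. ∎
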